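# Repeated TuneUp: Convergence to Belief Propagation and Sharp Thresholds for Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are usually least accurate on tail nodes, which have few neighbors. TuneUp (Hu et al. 2022) addresses this with a second training stage, in which pseudo-labels computed on the full graph are fitted from inputs with edges dropped. That stage is run once. Here we ask what happens when it is repeated, and we determine the limit on sparse random graphs when each round minimizes its population loss.

If pseudo-labels are soft and degrees are independent of labels, the limit is belief propagation, at every degree and every depth. The base model only has to be accurate on high-degree nodes. Even an untrained base model yields a linear image of the optimal posterior. If either condition fails, repetition on a Poisson graph can erase an entire class, even when it starts from the Bayes classifier. We find the exact limit and the exact erasure threshold in both cases. Power-law degrees prevent both kinds of erasure, and they allow convergence with inexact training.

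## 1 Introduction

GNNs classify a node by aggregating information from its neighbors, so they tend to do better on high-degree *head* nodes than on low-degree *tail* nodes. Hu et al. (2022) proposed TuneUp to transfer accuracy from the former to the latter. A base GNN pseudo-labels the full graph, and training continues on copies of the graph thinned by DropEdge (Rong et al. 2020). Their analysis bounds a generalization gap after one such pass, between nodes of full degree and nodes of degree zero.

The second stage takes a GNN and returns a GNN, so it can be applied to its own output. Here we study the resulting iteration. *Does it converge, and is the limit any good on tail nodes?*

The key idea is to read the iteration backwards. A student that sees a thinned neighborhood must average its teacher over the edges that might have been dropped. After $t$ rounds, it averages the base model over neighborhoods that have been regrown $t$ times. Regrowth eventually turns every tail node into a head node, where the base model is reliable.

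We show that this leads to the Bayes posterior under two conditions: the pseudo-labels are soft, and degree carries no information about the label. Without them, each round introduces a bias, and we identify exactly when the biases add up to the loss of a class.

## 2 General Setup and TuneUp Training

### 2.1 General Setup

A target node has class $Y\in\{1,\dots,C\}$, with prior $\omega_y>0$, and degree $N$. Its *view* $X$ is the part of the graph, with features, that the GNN reads. We write $\mathbf 1_y$ for a one-hot vector and $\eta(x)=\mathbb E[\mathbf 1_Y\mid X=x]$ for the Bayes posterior. The excess classification error of a predictor $f$ is at most $\mathbb E\|f(X)-\eta(X)\|_1$. We use two models.

**Tree model.** This is the local limit of a sparse contextual stochastic block model (Deshpande et al. 2018) with equal expected degrees, extended to general degree laws.

- **Shape:** An ordered Galton–Watson tree cut at depth $L\ge1$. The root degree has a law $\pi$ with unbounded support. The other vertices have any offspring law.
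- **Classes:** The root class is independent of the shape. Each child's class is drawn from its parent's class through a fixed Markov kernel.
- **Features:** Each vertex independently draws a feature from a law determined by its class.
- **View:** The shape and all features.

In this model $\eta$ is the output of depth-$L$ belief propagation.

**Star model.** This model has one hop, but degree may depend on class.

- **Own feature:** Given $Y=y$, it is $\xi_0\sim F_y$. The $F_y$ are mutually absolutely continuous.
- **Neighbors:** Independently, $N\sim\pi_y$, and $\xi_1,\dots,\xi_N$ are i.i.d. from $P_y$. The $P_y$ are distinct and mutually absolutely continuous.
- **View:** $\xi_0$ and the multiset $\{\xi_1,\dots,\xi_N\}$.

The feature space is arbitrary, so $\xi_i$ can encode the whole branch below neighbor $i$. The star model therefore also covers deep GNNs on trees when only the target's own edges are dropped.

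### 2.2 TuneUp Training

The first stage produces a base model $f_0$ that outputs class probabilities. Define its error at degree $n$ by
$$\varepsilon(n)=\sup_{y,T}\ \mathbb E\big[\|f_0(X)-\mathbf 1_y\|_1\mid Y=y,\ \text{shape}=T\big],$$
where $T$ ranges over shapes of root degree $n$. We call $f_0$ *head-accurate* if $\varepsilon(n)\to0$. Such a model can be arbitrarily bad below any fixed degree.

The second stage drops each edge independently with probability $\alpha\in(0,1)$. Put $p=1-\alpha$. This gives a thinned view $\widetilde X$ of degree $\widetilde N$, from which the GNN learns to predict the pseudo-label of $X$.

**Issue with a single pass.** A synthetic tail node need not come from a head node. Suppose $\pi(n)\propto n^{-2.5}$ for $n\ge1$ and $\alpha=1/2$. Then
$$\mathbb P(N=1\mid\widetilde N=1)=\Big(\sum_{n\ge1}n^{-1.5}\,2^{1-n}\Big)^{-1}\approx0.80 .$$
Most of the supervision at degree one thus comes from the base model's own predictions at degree one.

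## 3 Repeated TuneUp

Algorithm 1 repeats the second stage, so that information can pass down through the degrees. The labeling rule $\phi$ is either the identity (*soft* labels) or the one-hot vector of the arg max (*hard* labels).

> **Algorithm 1: Repeated TuneUp**
>
> **Given:** base model $f_0$, drop ratio $\alpha$, labeling rule $\phi$.
>
> For $t=0,1,2,\dots$:
> 1. Assign each node the pseudo-label $\phi(f_t(X))$, using its full view.
> 2. Train $f_{t+1}$ to predict that pseudo-label from $\widetilde X$.

Under squared loss or cross-entropy, the population minimizer is
$$f_{t+1}=\mathcal K(\phi\circ f_t),\qquad \mathcal Kf(x)=\mathbb E[f(X)\mid\widetilde X=x].\tag{1}$$
Unless stated otherwise, we analyze (1), which uses no true labels after the first stage. Hu et al. do not pseudo-label isolated nodes, but this choice affects only the predictions at degree zero.

**The degree chain.** For a degree law $\pi$, let $\widetilde\pi$ be the law of $\widetilde N$, and set
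$$Q(k,n)=\mathbb P(N=n\mid\widetilde N=k)=\pi(n)\binom nk p^k\alpha^{n-k}\big/\,\widetilde\pi(k).$$
Let $(N_t)$ be the Markov chain with kernel $Q$, and write $\mathbb E_k$ for expectation when $N_0=k$. The chain never decreases, and unbounded support gives $Q(k,k)<1$ for all $k$. Hence $N_t\to\infty$ almost surely. If $\pi=\mathrm{Poisson}(c)$, then $N_t-k\sim\mathrm{Poisson}(\alpha ct)$.

## 4 Theoretical Analysis

Our four theorems establish the following.

(i) With soft labels and label-independent degrees, repetition converges to belief propagation.

(ii) With label-dependent Poisson degrees, it converges to a biased limit. A class survives exactly when its divergence from each other class exceeds their log degree ratio.

(iii) With hard labels and two classes on a Poisson graph, a class is erased exactly when its dropped edges, read alone, point the wrong way at least half the time.

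(iv) With power-law degrees, neither erasure occurs. If degrees are also label-independent, inexact soft training costs only a polylogarithmic factor.

**Theorem 1 (Soft labels).** *Consider the tree model with soft labels, any $L$ and $\alpha$, and any $k$ with $\pi(k)>0$.*

*(a) For every base model,*
$$\mathbb E\big[\|f_t(X)-\eta(X)\|_1\mid N=k\big]\le\mathbb E_k\,\varepsilon(N_t).$$
*In particular, $f_t\to\eta$ in $L^1$ whenever $f_0$ is head-accurate.*

*(b) Let $f_0$ be any function of the multiset of the root's neighbor features, with values in a Euclidean unit ball. Put $m_y(n)=\mathbb E[f_0(X)\mid Y=y,N=n]$. Then, with $0/0=0$,*
$$\mathbb E\Big[\big\|f_t(X)-\textstyle\sum_y\eta_y(X)\,\mathbb E_k m_y(N_t)\big\|_2^2\ \Big|\ N=k\Big]\le\mathbb E_k\big[k/N_t\big]\longrightarrow0 .$$

Part (a) bounds the student's *excess* error at degree $k$ by the teacher's *total* error at degree $N_t$. A one-layer teacher can therefore train a student that is optimal at depth $L$. For Poisson degrees and $\varepsilon(n)\le B\theta^n$ with $\theta<1$, the bound is at most $B\theta^k e^{-\alpha c(1-\theta)t}$.

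Part (b) assumes no accuracy at all. Asymptotically, only the teacher's class-wise mean outputs matter. For Poisson degrees the bound is at most $k/(\alpha ct)$.

We next let the mean degree $c_y>0$ depend on the class. Call class $y$ *viable* if
$$\mathrm{KL}(P_y\,\|\,P_j)>\log(c_j/c_y)\qquad\text{for all }j\ne y.\tag{2}$$

**Theorem 2 (Label-dependent degrees).** *Consider the star model with $\pi_y=\mathrm{Poisson}(c_y)$ and soft labels. There is a predictor $u$ such that $f_t\to u$ in $L^1$ for every head-accurate $f_0$.*

- *If $y$ is viable, then $u_y>0$ everywhere. Otherwise $u_y\equiv0$.*
- *If all $c_y$ are equal, then $u=\eta$. Otherwise $\sum_yc_yu_y>\sum_yc_y\eta_y$ everywhere.*

Equation (6) in the Appendix gives a formula for $u$. Condition (2) does not involve the drop ratio, the prior, or the node's own features. Changing any of these cannot save a class that is not viable.

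For hard labels, take two classes $\pm$ with a common degree law $\mathrm{Poisson}(c)$. Write $q(x)=\eta_+(x)$, and let $h_t(x)=+$ exactly when $f_{t,+}(x)>1/2$. We also allow a random fraction $\rho\in[0,1)$ of nodes to keep their true labels in every round:
$$f_{t+1,+}(x)=\rho\,q(x)+(1-\rho)\,\mathbb P\big(h_t(X)=+\mid\widetilde X=x\big).$$
Let $Z$ be the sum of $\log(dP_+/dP_-)(\xi_i)$ over the *dropped* neighbors. Denote its law given $Y=\pm$ by $\mathbb P_\pm$, and put $\mathbb P_q=q\mathbb P_++(1-q)\mathbb P_-$. The functions
$$G_\ge(q)=\rho q+(1-\rho)\mathbb P_q(Z\ge0),\qquad G_>(q)=\rho q+(1-\rho)\mathbb P_q(Z>0)$$
are affine and strictly increasing. Extend them to $\mathbb R$, and define $q_{\rm lo}\le q_{\rm hi}$ by $G_\ge(q_{\rm lo})=G_>(q_{\rm hi})=1/2$.

**Theorem 3 (Hard labels).** *In this star model, suppose $h_0$ thresholds $q$ at some $\tau_0\in(0,1)$. The Bayes classifier is the case $\tau_0=1/2$. Then every $h_t$ thresholds $q$ at some $\tau_t$. The sequence $\tau_t$ converges monotonically to the point of $[q_{\rm lo},q_{\rm hi}]$ nearest to $\tau_0$, clipped to $[0,1]$. In particular, $\tau_t\to1$ if and only if*
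$$(1-\rho)\,\mathbb P_+(Z<0)\ge\tfrac12.\tag{3}$$
*In that case every view is eventually classified as $-$.*

Finally, we turn to graphs with many head nodes.

**Theorem 4 (Power-law degrees).** *Consider the star model with*
$$a_1(n+1)^{-\gamma_y}\le\pi_y(n)\le a_2(n+1)^{-\gamma_y}\qquad(n\ge0),$$
*where $a_1>0$ and $\gamma_y>1$. Suppose $\varepsilon(n)\le B\theta^n$ for some $\theta\in(0,1)$.*

*(a) With soft or hard labels, there are $B'<\infty$ and $\vartheta<1$ such that, for all $t$, $k$ and $y$,*
$$\mathbb E\big[1-f_{t,y}(X)\mid Y=y,N=k\big]\le B'\vartheta^k .$$

*(b) Suppose all classes share one degree law, with exponent $\gamma$. Fix $\delta\in(0,1/2)$ and put $D=\lceil\log\delta/\log\theta\rceil$. Keep $f_t=f_0$ at degrees at least $D$. At lower degrees, let $f_{t+1}$ be any probability-valued predictor, possibly random, with*
$$\mathbb E\big[\|f_{t+1}(\widetilde X)-\mathcal Kf_t(\widetilde X)\|_1\,;\ \widetilde N<D\big]\le\delta .$$
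*Then there is a constant $\kappa$, independent of $\delta$, such that*
$$\mathbb E\|f_t(X)-\eta(X)\|_1\le\kappa\,\delta\log^{\gamma+1}(1/\delta)\qquad\text{for all }t\ge\kappa\log(1/\delta).$$
*For a fixed finite feature alphabet, $\delta^{-2}\,\mathrm{polylog}(1/\delta)$ independent unlabeled views per round suffice.*

*Proof.* The Appendix contains complete proofs of Theorems 1–4. ∎

## 5 Related Work

### 5.1 Methods for Sparse Graphs

Baranwal, Fountoulakis and Jagannath (2023) derive the locally Bayes-optimal message-passing architecture on sparse graphs in terms of the true model parameters. Theorem 1 shows that a generic training loop reaches this posterior without being given those parameters. The bound of Hu et al. (2022) concerns one pass and makes no comparison with the Bayes classifier.

### 5.2 Thinning and Consistency

Wager et al. (2014) and Wager, Fithian and Liang (2016) prove that thinning preserves the posterior when document length is independent of topic. In our terms, they show that $\eta$ is a fixed point of $\mathcal K$. We determine when this fixed point attracts, and what replaces it when their condition fails.

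Iterating a conditional expectation is the idea behind temporal-difference learning (Sutton 1988). The closest result to Theorem 1(a) is due to Maystre et al. (2025), who prove convergence for sequence classifiers on finite chains that terminate in true labels. Our chain has no terminal labels and is never observed beyond one step.

Theorem 1(b) has two precedents. Blum and Mitchell (1998) use conditional independence to turn a weak predictor's mistakes into label noise. Tosh, Krishnamurthy and Hsu (2021) obtain linear images of topic posteriors from contrastive learning.

### 5.3 Self-Training

Repeated training of a noised student is an established practice (Xie et al. 2020). Wei et al. (2021) bound a student's error by a multiple of its teacher's error under expansion and separation assumptions. Frei et al. (2022) reach nearly Bayes error with linear classifiers on rotationally symmetric two-component mixtures. Theorem 1 recovers the whole nonlinear posterior, with arbitrary feature laws and overlapping classes.

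Iteration is known to degrade models through regularization or finite samples (Mobahi, Farajtabar and Bartlett 2020; Shumailov et al. 2024; Wu, Yang and Sun 2026). The collapses in Theorems 2 and 3 need neither. Condition (2) resembles the stability condition for misspecified Bayesian learning in Fudenberg, Lanzani and Strack (2021). The limit in Theorem 3 resembles the threshold shift under class-conditional label noise (Natarajan et al. 2013).

## 6 Examples

**An untrained teacher.** Let $f_0=\psi\big(\frac1N\sum_ig(\xi_i)\big)$ be a mean-aggregation network, with $g$ bounded and $\psi$ a continuous map into the unit ball. By the law of large numbers, $m_y(n)\to m_y:=\psi(\mathbb E[g(\xi_1)\mid Y=y])$. Theorem 1(b) then gives $f_t\to\sum_y\eta_ym_y$. If the $m_y$ are affinely independent, an affine readout of the limit equals depth-$L$ belief propagation. Labels are needed only to fit that readout.

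**A low-degree class.** Let $P_\pm=\mathcal N(\pm\mu,I)$ with $\|\mu\|=1/2$, and let $c_+=3$ and $c_-=6$. The neighbor features alone classify degree-20 nodes with 98.7% accuracy. However, $\mathrm{KL}(P_+\|P_-)=0.5<\log2$, so soft repetition erases class $+$.

**Collapse from the Bayes classifier.** Take equal priors, $c=6$ and $\alpha=1/2$. Each neighbor carries a flag with probability $0.15$ under class $+$ and $0.01$ under class $-$. A nonempty set of dropped neighbors with no flag has $Z<0$, so
$$\mathbb P_+(Z<0)\ge e^{-0.45}-e^{-3}>0.58 .$$
Condition (3) thus holds even with 10% true labels. Informative own features can put the Bayes accuracy arbitrarily close to 100%, yet hard repetition takes it to 50%. Every iterate thresholds a sum over features, so this does not require a large model.

## 7 Conclusions

We determined the limits of repeated TuneUp. With soft labels and label-independent degrees, accuracy on head nodes becomes Bayes optimality on all nodes. Hard labels or label-dependent degrees can instead erase a class on Poisson graphs, at the thresholds (2) and (3). Power-law degrees rule this out.

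Theorems 1–3 assume exact population minimization. This is a strong idealization on Poisson graphs, where high degrees are very rare. Theorem 4(b) removes it for power laws, in the star model and with head predictions held fixed. Inexact training with DropEdge at all depths remains open, as does the hard-label limit for more than two classes.

## Appendix: Theoretical Analysis

### A.1 Technical Details

In the star model, $F_y(\cdot)$ and $P_y(\cdot)$ also denote positive, finite densities with respect to $F_1$ and $P_1$. For a view $x$ of degree $k$, the posterior after thinning is
$$v_y(x):=\mathbb P(Y=y\mid\widetilde X=x)\ \propto\ \omega_y\,\widetilde\pi_y(k)\,F_y(\xi_0)\prod_{i=1}^kP_y(\xi_i).\tag{4}$$
The same formula with $\pi_y$ in place of $\widetilde\pi_y$ gives $\eta$. If all classes share a degree law, then $v=\eta$, and the tower property gives $\mathcal K\eta=\eta$.

We use two known lemmas.

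**Lemma 1** (Hoeffding 1948, Theorem 5.1). *If $H$ is a square-integrable symmetric function of i.i.d. variables $\xi_1,\dots,\xi_n$ and $k\le n$, then $\operatorname{Var}\mathbb E[H\mid\xi_1,\dots,\xi_k]\le(k/n)\operatorname{Var}H$.*

**Lemma 2** (Durrett 2019, Theorem 4.3.5). *Let $\mu,\nu$ be probability measures on the σ-field generated by a filtration $(\mathcal F_t)$. Suppose $\mu$ has density $\Lambda_t$ with respect to $\nu$ on $\mathcal F_t$, and put $\Lambda=\limsup_t\Lambda_t$. Then $\mu(A)=\int_A\Lambda\,d\nu+\mu(A\cap\{\Lambda=\infty\})$ for every event $A$.*

We also need the following estimates on the degree chain.

**Lemma 3.** *If $a_1(n+1)^{-\gamma}\le\pi(n)\le a_2(n+1)^{-\gamma}$ for all $n\ge0$, then:*

1. $\widetilde\pi(k)\ge a_1p^{\gamma-1}(k+1)^{-\gamma}$;
2. $\sum_{j\ge0}Q(k,k+j)\vartheta^j\to0$ *as $k\to\infty$, for each $\vartheta\in(0,1)$;*
3. $\bar h:=\sup_kQ(k,k)<1$.

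*Proof.* Let $J$ be negative binomial, with $\mathbb P(J=j)=\binom{k+j}kp^{k+1}\alpha^j$. Then $p\,\widetilde\pi(k)=\mathbb E\,\pi(k+J)$ and $\mathbb E[k+1+J]=(k+1)/p$. Jensen's inequality gives claim 1. Consequently,
$$Q(k,k+j)=\frac{\pi(k+j)\,\mathbb P(J=j)}{p\,\widetilde\pi(k)}\le\frac{a_2}{a_1p^\gamma}\,\mathbb P(J=j).$$
Claim 2 follows because $\mathbb E\vartheta^J=\big(p/(1-\alpha\vartheta)\big)^{k+1}\to0$. In particular $Q(k,k)\to0$. Since each $Q(k,k)<1$, claim 3 follows. ∎

### A.2 Proof of Theorem 1

For a shape $T$, let $\mathbb P_T$ be the law of the classes and features on $T$. If $S$ is a subtree containing the root, then the restriction of $\mathbb P_T$ to $S$ is $\mathbb P_S$.

Let $R(S;T,\iota)$ be the conditional probability, given that the thinned shape is $S$, that the original shape was $T$ with $S$ embedded by $\iota$. The features on the kept subtree have the same law for every $(T,\iota)$. Hence, for $x$ of shape $S$,
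$$\mathcal Kf(x)=\sum_{T,\iota}R(S;T,\iota)\ \mathbb E_T\big[f(X)\ \big|\ X|_{\iota(S)}=x\big].$$

Fix a possible shape $T_0$ of root degree $k$, and generate nested shapes $T_0\subseteq T_1\subseteq\dots\subseteq T_t$ using $R$. This is well defined, since every possible original shape is also a possible thinned shape. Given $\widetilde N$, the number of dropped root edges is independent of the kept branches. The root degrees of the $T_s$ therefore form the chain $(N_s)$.

Draw classes and features from $\mathbb P_{T_t}$, and let $X_s$ be the view on $T_s$. Let $\mathcal F_s$ be generated by $X_s$ and the nested shapes up to time $s$. The formula above says that $\mathbb E[f(X_{s+1})\mid\mathcal F_s]=\mathcal Kf(X_s)$. By the tower property,
$$f_t(X_0)=\mathbb E[f_0(X_t)\mid X_0].\tag{5}$$

**Part (a).** Since $\eta(X_0)=\mathbb E[\mathbf 1_Y\mid X_0]$, Jensen's inequality and (5) give
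$$\mathbb E\|f_t(X_0)-\eta(X_0)\|_1\le\mathbb E\|f_0(X_t)-\mathbf 1_Y\|_1\le\mathbb E_k\,\varepsilon(N_t).$$
Average over $T_0$. Convergence follows from $N_t\to\infty$ and bounded convergence.

**Part (b).** Condition on $Y$ and all the shapes. The root's $N_t$ neighbor features are then i.i.d., and the $N_t-k$ of them outside $T_0$ are independent of $X_0$. Put $H=\mathbb E[f_0(X_t)\mid X_0,Y,\text{shapes}]$. Applying Lemma 1 to each coordinate, and using $\|f_0\|_2\le1$, gives
$$\mathbb E\|H-m_Y(N_t)\|_2^2\le\mathbb E_k[k/N_t].$$
By (5), $\mathbb E[H\mid X_0]=f_t(X_0)$. With $T_0$ fixed, $N_t$ is independent of $(Y,X_0)$, so
$$\mathbb E[m_Y(N_t)\mid X_0]=\sum_y\eta_y(X_0)\,\mathbb E_km_y(N_t).$$
Jensen's inequality and averaging over $T_0$ finish the proof. ∎

### A.3 Proof of Theorem 2

**Step 1: The regrowth chain.** Let $\nu_y$ be the law of a Poisson process with intensity $\alpha c_yP_y$. Given $Y=y$, the dropped neighbors have law $\nu_y$ and are independent of $\widetilde X$.

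Starting from $X_0=x$, form $X_{t+1}$ by adding to $X_t$ a batch of neighbors drawn from $\sum_yv_y(X_t)\nu_y$. Denote the law of this chain by $\mathbb P^x$ and its filtration by $(\mathcal F_t)$. Its transition operator is $\mathcal K$, so $f_t(x)=\mathbb E^xf_0(X_t)$.

Put $V_t=v(X_t)$, $W_t=\eta(X_t)$ and $b_y=e^{-\alpha c_y}$. By (4),
$$v_y(x)\propto\omega_yF_y(\xi_0)\,e^{-pc_y}\prod_ic_yP_y(\xi_i),\qquad W_{t,y}=\frac{V_{t,y}\,b_y}{\langle V_t,b\rangle}.$$
The likelihood of a batch under $\nu_y$ is proportional to $b_y\prod_\xi c_yP_y(\xi)$. Thus $W_{t+1}$ is the Bayes update of the prior $V_t$ after observing batch $t+1$. In particular,
$$\mathbb E^x[W_{t+1}\mid\mathcal F_t]=V_t.$$

**Step 2: The total bias is finite.** Let $\Gamma_t=\sum_{i,j:\,c_i\ne c_j}V_{t,i}V_{t,j}$. We have
$$V_{t,i}-W_{t,i}=\frac{V_{t,i}\sum_jV_{t,j}(b_j-b_i)}{\langle V_t,b\rangle}.$$
Since $b_y$ is strictly decreasing in $c_y$, there are constants $\kappa_1,\kappa_2>0$ such that
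$$\|V_t-W_t\|_1\le\kappa_1\Gamma_t,\qquad\langle V_t-W_t,c\rangle=\frac{\sum_{i,j}V_{t,i}V_{t,j}(c_i-c_j)(b_j-b_i)}{2\langle V_t,b\rangle}\ge\kappa_2\Gamma_t .$$
It follows that $\langle V_t,c\rangle$ is a bounded submartingale, and telescoping gives
$$\kappa_2\sum_{t\ge1}\mathbb E^x\Gamma_t\le\max_yc_y.$$

**Step 3: The chain selects a class.** Write
$$V_t=V_0+\sum_{s=1}^t(W_s-V_{s-1})+\sum_{s=1}^t(V_s-W_s).$$
By Step 2, the last sum converges almost surely and is bounded in $L^1$. The first sum is therefore an $L^1$-bounded martingale. Hence $V_t$ and $W_t$ converge almost surely to a common limit $V_\infty$.

By Bayes' rule, $\mathbb E^x[\|W_{t+1}-V_t\|_1\mid\mathcal F_t]=\Psi(V_t)$, where
$$\Psi(V)=\sum_yV_y\,\Big\|\nu_y-\sum_jV_j\nu_j\Big\|_1 .$$
The function $\Psi$ is continuous, so bounded convergence gives $\Psi(V_\infty)=0$ almost surely. The $\nu_y$ are distinct, so $\Psi$ vanishes only at one-hot vectors. Thus the disjoint events
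$$\Omega_y=\Big\{V_t\to\mathbf 1_y,\ \sum_t\Gamma_t<\infty\Big\}$$
have total probability one. Define $u_y(x)=\mathbb P^x(\Omega_y)$, so that $u(x)=\mathbb E^xV_\infty$.

**Step 4: The classes that can be selected.** Let $\mathbb P^x_y$ be the law of the chain when all batches are i.i.d. from $\nu_y$. By Bayes' rule, the density of $\mathbb P^x$ with respect to $\mathbb P_y^x$ on $\mathcal F_t$ is
$$\Lambda^y_t=\prod_{s=1}^t\frac{V_{s-1,y}}{W_{s,y}}=\frac{v_y(x)}{V_{t,y}}\prod_{s=1}^t\frac{\langle V_s,b\rangle}{b_y}.$$
Each factor of the last product is positive and differs from $1$ by at most a constant times $\Gamma_s/V_{s,y}$. Hence on $\Omega_y$ the density converges to a limit $\Lambda^y\in(0,\infty)$. By Lemma 2, $d\mathbb P^x=\Lambda^y\,d\mathbb P_y^x$ on $\Omega_y$.

Under $\mathbb P_y^x$, the process $\log(V_{t,y}/V_{t,j})$ is a random walk with mean step
$$\alpha c_y\big[\mathrm{KL}(P_y\|P_j)-\log(c_j/c_y)\big]\in(-\infty,\infty].$$

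Suppose $y$ is not viable, so that this mean is at most zero for some $j\ne y$. Almost surely that walk does not tend to $+\infty$. This follows from the strong law if the mean is negative, and from the recurrence of mean-zero walks on the line (Chung and Fuchs 1951) if it is zero. Thus $\mathbb P^x_y(\Omega_y)=0$, and so $u_y(x)=0$.

Suppose $y$ is viable. By the strong law, $1-V_{t,y}$ decays exponentially almost surely. Since $\Gamma_t\le2(1-V_{t,y})$, we get $\mathbb P^x_y(\Omega_y)=1$. Therefore
$$u_y(x)=v_y(x)\ \mathbb E^x_y\prod_{s\ge1}\Big(\sum_jV_{s,j}\,e^{\alpha(c_y-c_j)}\Big)>0.\tag{6}$$

If all $c_y$ are equal, every class is viable and (6) gives $u=v=\eta$. Otherwise $\Gamma_0>0$, and Step 2 gives $\langle u,c\rangle\ge\langle v,c\rangle>\langle\eta,c\rangle$.

**Step 5: Convergence of the predictors.** We have
$$\|f_t(x)-u(x)\|_1\le\mathbb E^x\|f_0(X_t)-V_\infty\|_1=\sum_y\mathbb E_y^x\big[\Lambda^y\,\|f_0(X_t)-\mathbf 1_y\|_1\,;\ \Omega_y\big].$$
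Consider the $y$-th term, and draw $x$ as a view of class $y$. Under $\mathbb P_y^x$, the view $X_t$ then has class-$y$ features and degree $\mathrm{Poisson}((1+\alpha t)c_y)$. Head accuracy gives $\|f_0(X_t)-\mathbf 1_y\|_1\to0$ in probability.

The weight $\Lambda^y$ has integral at most one over $\Omega_y$. By dominated convergence, the $y$-th term tends to zero in mean under the class-$y$ law of $x$. This term is at most $2$, and the law of $X$ is absolutely continuous with respect to the class-$y$ law. The term therefore also tends to zero in mean under the law of $X$. Summing over $y$ completes the proof. ∎

### A.4 Proof of Theorem 3

The degree laws agree, so $d\mathbb P_+/d\mathbb P_-=e^Z$. Hence $\mathbb P_+$ stochastically dominates $\mathbb P_-$, and both $G_\ge$ and $G_>$ have slope $\rho+(1-\rho)\,\mathrm{TV}(\mathbb P_+,\mathbb P_-)>0$.

Given a thinned view with posterior $q$, the variable $Z$ has law $\mathbb P_q$. The posterior $q'$ of the full view satisfies $\operatorname{logit}q'=\operatorname{logit}q+Z$.

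Suppose $h_t=+$ exactly when $q\in U_t$, where $U_t\subseteq(0,1)$ is upward closed. Put $\tau_t=\inf U_t$, with $\inf\emptyset=1$. Then $f_{t+1,+}=G_t(q)$, where
$$G_t(q)=\rho q+(1-\rho)\,\mathbb P_q(q'\in U_t).$$
The event $\{q'\in U_t\}$ is increasing in both $Z$ and $q$, and $\mathbb P_q$ is stochastically increasing in $q$. So $G_t$ is nondecreasing, and $U_{t+1}=\{G_t>1/2\}$ is again upward closed. By induction, every $h_t$ is a threshold rule.

If $q>\tau_t$, then $Z\ge0$ implies $q'\in U_t$, so $G_t(q)\ge G_\ge(q)$. If $q<\tau_t$, then $q'\in U_t$ implies $Z>0$, so $G_t(q)\le G_>(q)$. Therefore
$$\min(\tau_t,q_{\rm hi})\le\tau_{t+1}\le\max(\tau_t,q_{\rm lo}).\tag{7}$$
There are three cases.

*Case $\tau_0\in[q_{\rm lo},q_{\rm hi}]$.* By (7), the threshold never moves.

*Case $\tau_0<q_{\rm lo}$.* By (7), $\tau_t$ increases to some $\tau\le\min(q_{\rm lo},1)$. Suppose this inequality is strict, and choose $q_t\downarrow\tau$ in $(\tau,1)$. Since $q_t\in U_{t+1}$,
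$$\tfrac12<G_t(q_t)\le\rho q_t+(1-\rho)\,\mathbb P_{q_t}\big(Z\ge\operatorname{logit}\tau_t-\operatorname{logit}q_t\big).$$
The right side tends to $G_\ge(\tau)<1/2$, a contradiction.

*Case $\tau_0>q_{\rm hi}$.* By (7), $\tau_t$ decreases to some $\tau\ge\max(q_{\rm hi},0)$. Suppose this inequality is strict, and choose $q_t\uparrow\tau$ in $(0,\tau)$. Since $q_t\notin U_{t+1}$,
$$\tfrac12\ge G_t(q_t)\ge\rho q_t+(1-\rho)\,\mathbb P_{q_t}\big(Z>\operatorname{logit}\tau_t-\operatorname{logit}q_t\big).$$
The right side tends to $G_>(\tau)>1/2$, a contradiction.

This identifies the limit. It equals $1$ exactly when $q_{\rm lo}\ge1$, that is, when $G_\ge(1)\le1/2$. This is condition (3). ∎

### A.5 Proof of Theorem 4

**Part (a).** Fix $y$, and define
$$r_t(k)=\mathbb E[1-f_{t,y}(X)\mid Y=y,N=k],\qquad s(k)=\mathbb E[1-v_y(X)\mid Y=y,N=k].$$
Let $\beta=\max_{j\ne y}\int\sqrt{dP_j\,dP_y}<1$. From $1-v_y\le\sum_{j\ne y}\sqrt{v_j/v_y}$ and (4),
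$$s(k)\le C\,\big(\omega_y\widetilde\pi_y(k)\big)^{-1/2}\beta^k .$$
By Lemma 3, the prefactor grows at most polynomially in $k$. We can therefore choose $B_1$ and $\vartheta\in(0,1)$ so that both $s(k)$ and $r_0(k)$ are at most $B_1\vartheta^k$.

Both labeling rules satisfy $1-\phi(f)_y\le2(1-f_y)$. Also,
$$f_{t+1,y}(x)\ge v_y(x)\,\mathbb E\big[\phi(f_t(X))_y\mid\widetilde X=x,Y=y\big].$$
Given class and degree, thinned and full views have the same law. Writing $Q_y$ for the degree kernel of $\pi_y$, we obtain
$$r_{t+1}(k)\le s(k)+2\sum_nQ_y(k,n)\,r_t(n).$$

By Lemma 3, there is $k_0$ such that $\sum_jQ_y(k,k+j)\vartheta^j\le1/4$ for all $k\ge k_0$. Put $B'=\max(2B_1,\vartheta^{-k_0})$. We show by induction on $t$ that $r_t(k)\le B'\vartheta^k$ for all $k$. This holds for $t=0$, and it holds for $k<k_0$ because $r_t\le1$. For $k\ge k_0$, the recursion gives
$$r_{t+1}(k)\le B_1\vartheta^k+\tfrac12B'\vartheta^k\le B'\vartheta^k .$$
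Finally, take the largest $B'$ and $\vartheta$ over the classes.

**Part (b).** Put $d_t(k)=\mathbb E[\|f_t(X)-\eta(X)\|_1\mid N=k]$. For $k\ge D$, Jensen's inequality gives $d_t(k)\le\varepsilon(k)\le B\delta$. For $k<D$, the identity $\mathcal K\eta=\eta$ and Jensen's inequality give
$$d_{t+1}(k)\le\frac{\delta}{\widetilde\pi(k)}+\sum_nQ(k,n)\,d_t(n).$$
Let $\sigma$ be the first time at which the degree chain is at least $D$. Unrolling the recursion up to time $\min(t,\sigma)$ yields
$$d_t(k)\le B\delta+2\,\mathbb P_k(\sigma>t)+\frac{\delta\,\mathbb E_k\sigma}{\min_{j<D}\widetilde\pi(j)} .$$

By Lemma 3, each step increases the degree with probability at least $1-\bar h$. Hence $\mathbb E_k\sigma\le D/(1-\bar h)$, and
$$\mathbb P_k(\sigma>t)\le\mathbb P\big(\mathrm{Bin}(t,1-\bar h)<D\big)\le2^D\Big(\frac{1+\bar h}2\Big)^t .$$
Since $D=O(\log(1/\delta))$, this is at most $\delta$ once $t\ge\kappa\log(1/\delta)$ for a large enough $\kappa$. Lemma 3 also gives $\min_{j<D}\widetilde\pi(j)\ge a_1p^{\gamma-1}D^{-\gamma}$. Thus $d_t(k)=O(\delta D^{\gamma+1})$ uniformly in $k$, which is the stated bound.

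It remains to count samples. With an alphabet of size $A$, there are at most $M=AD^A$ views of degree below $D$. In each round, draw $n$ fresh views and thin each once. For every thinned view $x$ of degree below $D$, let $f_{t+1}(x)$ be the average of the corresponding pseudo-labels, or any probability vector if there are none.

If $x$ occurs $n_x$ times, its expected $\ell_1$ error given $n_x$ is at most $2\sqrt{C/(n_x+1)}$. Since $n_x$ is binomial, $\mathbb E[1/(n_x+1)]\le1/\big(n\,\mathbb P(\widetilde X=x)\big)$. By Jensen's inequality and Cauchy–Schwarz, the total error is at most
$$2\sum_x\sqrt{C\,\mathbb P(\widetilde X=x)/n}\le2\sqrt{CM/n}.$$
This is at most $\delta$ when $n\ge4CM/\delta^2=\delta^{-2}\,\mathrm{polylog}(1/\delta)$. ∎
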